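# A short proof of the Jeffreys versus Shtarkov theorem for natural exponential families

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bar-Lev, Bshouty, Grünwald and Harremoës found a transformation of variance functions that produces infinitely divisible natural exponential families with a Shtarkov distribution but no Jeffreys distribution. Their proof passes through auxiliary families and depends on a theorem about products of variance functions. We give a direct proof, in which two chain-rule identities make every derivative of the required mean function nonnegative. The only outside results used are Bernstein's theorem and the Lévy–Khintchine formula. The argument also replaces the growth hypothesis of the theorem by a necessary and sufficient condition.

*Keywords:* Cumulant; Infinite divisibility; Jeffreys prior; Natural exponential family; Shtarkov distribution; Variance function

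## 1. Introduction

The Shtarkov and Jeffreys distributions of a statistical model provide two standard universal codes. Each is defined only if a normalizing integral is finite. Grünwald and Harremoës [8] gave a natural exponential family (NEF) for which the first exists and the second does not. Bar-Lev, Bshouty, Grünwald and Harremoës [4, Theorem 3] then obtained many infinitely divisible (i.d.) examples. They showed that if $V$ is the variance function (VF) of an i.d. NEF on the half-line and grows linearly, then

$$W(\mu)=(\mu+1)^2\,V^2(\log(\mu+1))$$

is the VF of such an example. This note gives a simpler proof of their theorem.

### Background

The Shtarkov distribution achieves the minimax regret, and the Jeffreys mixture approximates it when the parameter is confined to a compact set in the interior of its domain [7]. Near the upper end of the mean domain, their existence is governed by two integrals of the VF, displayed in (2) below. These are easy to estimate for $W$. The real task is to show that $W$ is a VF at all.

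In [4] this is done in stages. The given mean function is exponentiated, and a theorem of Bshouty [5] turns the result into an NEF. That family is translated, and its mean domain is identified by analytic continuation. Its VF is then squared by the product theorem of Bar-Lev, Bshouty, Enis and Ohayon [3].

We use none of these stages. We solve $m'=W(m)$ and observe that all derivatives of $m$ are polynomials, with nonnegative coefficients, in $1+m$ and the cumulants of the given family. The convergence of the first integral in (2) is then exactly the integrability that the Lévy–Khintchine formula requires.

Differentiating $m'=W(m)$ repeatedly and then applying Bernstein's theorem is an old device. It is the usual route to Bar-Lev's criterion for absolutely monotone VFs [1]; see also [9, Corollary 3.3] and [2, Proposition 1]. That criterion does not apply here, since $W$ has order $\mu^2\log^2\mu$, whereas an absolutely monotone function of polynomial growth on $(0,\infty)$ is a polynomial. Our contribution is the system (8), which makes the device work for $W$. We know [3] and [5] only through the statements quoted in [4], and their proofs may use related inductions.

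Section 2 states and proves the theorem. Section 3, which is not needed for the proof, derives the parametric classes of [4].

## 2. Formulation and proof

Write $\mathbb R^+=(0,\infty)$. Let $\nu$ be a positive Radon measure on $\mathbb R$, not concentrated at a point, and let $k(\theta)=\log\int e^{\theta x}\nu(dx)$ be its cumulant transform. Suppose that $\Theta=\operatorname{int}\{k<\infty\}$ is nonempty. The laws $e^{\theta x-k(\theta)}\nu(dx)$, $\theta\in\Theta$, form an NEF $\mathcal F$. Its mean domain is $M=k'(\Theta)$, and its VF is the smooth positive function $V$ on $M$ defined by $k''=V(k')$.

Let $\kappa_n(u)$ be the $n$th cumulant of the member with mean $u$, so that $k^{(n)}=\kappa_n(k')$. Differentiation gives the familiar recursion [10]

$$\kappa_1(u)=u,\qquad \kappa_2=V,\qquad \kappa_{n+1}=V\kappa_n'. \tag{1}$$

The problem posed in [4] is to find VFs $W$ on $\mathbb R^+$ such that, for every $s>0$,

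$$\int_s^\infty\frac{\mu\,d\mu}{W(\mu)}<\infty\qquad\text{and}\qquad\int_s^\infty\frac{d\mu}{\sqrt{W(\mu)}}=\infty. \tag{2}$$

For a family on the half-line, the first condition yields a Shtarkov distribution [8]. The second says that the Jeffreys prior cannot be normalized.

We use two textbook facts.

**Fact 1** (Bernstein; [6, Section XIII.4]). *If $m$ is smooth on $(-\infty,0)$ and $m^{(n)}\ge0$ for all $n\ge0$, then $m(\theta)=\int e^{\theta x}\rho(dx)$ for some positive measure $\rho$ on $[0,\infty)$.*

**Fact 2** (Lévy–Khintchine; [6, Section XIII.7]). *On $\theta<0$, the cumulant transforms of the i.d. probability laws on $[0,\infty)$ are exactly the finite functions of the form*

$$\int_{[0,\infty)}\frac{e^{\theta x}-1}{x}\,\rho(dx), \tag{3}$$

*where $\rho$ is a positive measure and the integrand equals $\theta$ at $x=0$.*

Differentiating (3) and letting $\theta\uparrow0$ shows that the $n$th cumulant of such a law is $\int x^{n-1}\rho(dx)$. In particular, an i.d. NEF on $[0,\infty)$ has $\kappa_n\ge0$ for all $n\ge1$.

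**Theorem 3** ([4, Theorem 3]). *Let $\mathcal F$ be an i.d. NEF concentrated on $[0,\infty)$, with mean domain $\mathbb R^+$ and VF $V$. Suppose that*

$$\int_0^1\frac{du}{V(u)}=\infty \tag{4}$$

*and*

$$\lim_{u\to\infty}\frac{V(u)}{u}=\beta\in(0,\infty). \tag{5}$$

*Then $W(\mu)=(\mu+1)^2V^2(\log(\mu+1))$ is the VF of an i.d. NEF with mean domain $\mathbb R^+$, and it satisfies (2).*

**Proof.** *The integrals.* The substitution $\mu=e^u-1$ gives

$$\frac{d\mu}{\sqrt{W(\mu)}}=\frac{du}{V(u)},\qquad \frac{\mu\,d\mu}{W(\mu)}=\frac{(1-e^{-u})\,du}{V^2(u)},\qquad \frac{d\mu}{W(\mu)}=\frac{e^{-u}\,du}{V^2(u)}. \tag{6}$$

Since $V(u)\sim\beta u$, the first two identities prove (2).

The function $V$ is nondecreasing, because $VV'=\kappa_3\ge0$. Hence $V^2\le V(1)V$ on $(0,1]$, and (4) and the third identity show that $1/W$ is not integrable at $0$. By (2), it is integrable at $\infty$. Thus $\mu\mapsto-\int_\mu^\infty dt/W(t)$ is an increasing diffeomorphism of $\mathbb R^+$ onto $(-\infty,0)$. Its inverse $m$ satisfies

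$$m'=W(m),\qquad \int_\theta^0m(t)\,dt=\int_{m(\theta)}^\infty\frac{\mu\,d\mu}{W(\mu)}<\infty\quad(\theta<0). \tag{7}$$

*Positivity.* On $(-\infty,0)$, consider the nonnegative functions

$$y=1+m,\qquad c_n=\kappa_n(\log y)\quad(n\ge2).$$

By (7), (1) and the chain rule,

$$y'=y^2c_2^2,\qquad c_n'=\frac{c_{n+1}}{c_2}\cdot\frac{y'}{y}=y\,c_2\,c_{n+1}. \tag{8}$$

By the product rule, the set of polynomials in $y,c_2,c_3,\dots$ with nonnegative coefficients is therefore closed under differentiation. It contains $m'=y^2c_2^2$. Since also $m>0$, we have $m^{(n)}\ge0$ for every $n\ge0$.

*The family.* By Fact 1, $m(\theta)=\int e^{\theta x}\rho(dx)$. Tonelli's theorem gives

$$K(\theta):=-\int_\theta^0m(t)\,dt=\int_{[0,\infty)}\frac{e^{\theta x}-1}{x}\,\rho(dx)\qquad(\theta<0),$$

and this is finite by (7). By Fact 2, $K$ is the cumulant transform of an i.d. law on $[0,\infty)$. Every member of the NEF generated by this law is i.d., since tilting by $\theta$ replaces $\rho(dx)$ by $e^{\theta x}\rho(dx)$.

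As $K'(\theta)=m(\theta)\to\infty$ when $\theta\uparrow0$, the open canonical domain of this NEF is exactly $(-\infty,0)$. Its mean domain is therefore the range $\mathbb R^+$ of $m$. Its VF is $W$, because $K''=W(K')$ by (7). $\square$

**Remark 4.** The same proof gives a sharp statement. By Fact 2 and the Cauchy–Schwarz inequality, $\kappa_2^2\le\kappa_1\kappa_3$. By (1), this says that $V(u)\le uV'(u)$, so $V(u)/u$ is nondecreasing. Consequently $V(u)\le V(1)u$ for $u\le1$, which implies (4). Likewise $V(u)\ge V(1)u$ for $u\ge1$, which by (6) implies the first half of (2). The second half of (2) played no part in constructing the family.

Thus, for *every* i.d. NEF on $[0,\infty)$ with mean domain $\mathbb R^+$, the function $W$ is the VF of another such family. By (6), it satisfies (2) if and only if

$$\int_1^\infty\frac{du}{V(u)}=\infty.$$

Since $d\theta=du/V(u)$, this is equivalent to $\sup\Theta=\infty$. The gamma family, with $V(u)=u^2$, shows that one cannot simply allow $\beta=\infty$ in (5).

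## 3. Parametric classes satisfying condition (2)

For $a,b>0$, the function $K(ab\theta)/a$ again has the form (3). The corresponding i.d. NEF has mean domain $\mathbb R^+$ and VF

$$ab^2W(\mu/b)=a(\mu+b)^2V^2(\ell),\qquad \ell=\log(1+\mu/b). \tag{9}$$

This VF satisfies (2) whenever $W$ does. Two choices of $V$ lead to the classes considered in [4].

**Class 1.** The Poisson VF $V(u)=u$ gives $a(\mu+b)^2\ell^2$. (In [4, Eq. (6)], the factor $\mu+b$ is printed as $\mu+1$.)

**Class 2.** The choice $V(u)=(1+u)\log(1+u)$ gives $a\,[(\mu+b)(1+\ell)\log(1+\ell)]^2$. Here (5) fails, and [4] treats this class by a further application of the product theorem.

These are the cases $h(z)=z$ and $h(z)=e^z-1$ of the following result.

**Theorem 5.** *Let $h(z)=\sum_{j\ge1}h_jz^j$ be a nonzero entire function with all $h_j\ge0$. Define $V$ on $\mathbb R^+$ by $V(h(z))=zh'(z)$, $z>0$. Then, for all $a,b>0$, the function (9) is the VF of an i.d. NEF with mean domain $\mathbb R^+$, and it satisfies (2).*

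**Proof.** The compound Poisson law with jumps of size $j$ at rate $h_j/j$ has cumulant transform $\sum_j h_j(e^{j\theta}-1)/j$, which is finite for all real $\theta$. Its NEF has mean function $h(e^\theta)$, hence mean domain $\mathbb R^+$ and VF $V$. Since $\Theta=\mathbb R$, Remark 4 applies, and the rescaling (9) completes the proof. $\square$

If $h$ is admissible, then so is $c(e^h-1)$ for every $c>0$. Iterating this operation yields the classes built from towers of two or more exponentials in [4, Theorem 5].
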